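# Sharp rate of the constraint violation for the relaxed CQ algorithm with normalized subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a Hölderian type error bound with exponent $\tau\in(0,1)$, the relaxed CQ algorithm for the split feasibility problem is known to approach the solution set at the rate $n^{-\tau/(2(1-\tau))}$. We ask how fast the current iterate satisfies the constraints. We assume that the stepsize $\beta$ is constant, with $\rho=\beta\|A\|^2\in(0,2)$, and that the subgradients are normalized, that is, of norm one or zero. The total violation is then of order
$$n^{-\frac{\tau}{2(1-\tau)}-\frac{2-\rho}{8-2\rho}},$$
and the first term of the exponent is dropped when no error bound is assumed. If the second constraint is linearized after the gradient step instead of before it, the second term increases to $(2-\max\{\rho,1\})/4$ at no extra cost. We also find the exponent for any finite number of constraints linearized at a common point. All these exponents are optimal in the worst case over bounded sets of starting points in Hilbert spaces.

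## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $C$ and $Q$ be the zero sublevel sets of continuous convex functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$. The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point $x$ with
$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$
Its solution set $S$ is assumed to be nonempty. We write $P_\Omega$ and $\mathrm d_\Omega$ for the projection onto, and the distance to, a closed convex set $\Omega$.

Byrne's CQ algorithm [4] solves (1.1) by the iteration $x_{n+1}=P_C(x_n-\beta A^*(\mathbb I-P_Q)Ax_n)$. Yang [15] replaced the two sets by half-spaces. For a convex function $f$ and $\xi\in\partial f(y)$, put
$$L(f,y,\xi):=\{z: f(y)+\langle \xi,z-y\rangle\le 0\}.$$
With a constant stepsize $\beta>0$, Yang's relaxed CQ algorithm reads as follows.

**Algorithm 1.** Given $x_n$, choose $\eta_n\in\partial q(Ax_n)$ and $\xi_n\in\partial c(x_n)$. Put $Q_n:=L(q,Ax_n,\eta_n)$ and $C_n:=L(c,x_n,\xi_n)$, and set
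$$u_n:=x_n-\beta A^*(\mathbb I-P_{Q_n})Ax_n,\qquad x_{n+1}:=P_{C_n}u_n .$$

Weak convergence of this algorithm is studied in [11, 14], and linear convergence of the exact CQ algorithm in [13]. Zhang, Wang, Li and Yang [18] proved that, under a bounded error bound with exponent $\tau\in(0,1)$, Algorithm 1 converges strongly and
$$\mathrm d_S(x_n)=O\big(n^{-\frac{\tau}{2(1-\tau)}}\big). \tag{1.2}$$
This distance is not available to the user, and the experiments in [18] monitor the *total violation* of the constraints instead. We measure it by
$$v(x):=\frac{[q(Ax)]_+}{\|A\|}+[c(x)]_+,\qquad [a]_+:=\max\{a,0\}.$$

Lipschitz continuity transfers (1.2) to $v(x_n)$. The exact CQ algorithm does better than such a transfer suggests. It is a projected gradient method, so for $\beta\|A\|^2\le1$ it satisfies $\mathrm d_Q(Ax_{p+N})\le(\beta N)^{-1/2}\,\mathrm d_S(x_p)$; see [2, Theorem 3.1]. Its violation therefore gains a factor $n^{-1/2}$ over the distance. We ask how much of this gain survives the relaxation.

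We answer the question for normalized subgradients (Definition 2.1). This setting covers distance functions, Euclidean balls, the $\ell_1$ ball, and polyhedra described by unit normals. Some restriction of this kind is necessary; see Remark 3.4(b). With $\rho:=\beta\|A\|^2\in(0,2)$, we show that the gain of Algorithm 1 is exactly
$$n^{-\frac{2-\rho}{8-2\rho}} .$$
Unlike the exponent in (1.2), this one depends on the stepsize.

Part of the loss comes from a detail of Algorithm 1: the point $u_n$ is projected onto a half-space that was built at $x_n$. Consider the following variant, which has the same cost per iteration and follows the pattern of cyclic subgradient projections [7].

**Algorithm 2.** Given $x_n$, compute $u_n$ as in Algorithm 1. Then choose $\xi_n\in\partial c(u_n)$ and set $x_{n+1}:=P_{L(c,u_n,\xi_n)}u_n$.

We show that its gain is exactly $n^{-(2-\max\{\rho,1\})/4}$, which is better for every $\rho\in(0,2)$. For $\rho=1$ and normalized subgradients, the orders of $v(x_n)$ are as follows.

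| | no error bound | $\tau=1/2$ |
|---|---|---|
| bound inherited from the distance | $1$ | $n^{-1/2}$ |
| Algorithm 1 (sharp) | $n^{-1/6}$ | $n^{-2/3}$ |
| Algorithm 2 (sharp) | $n^{-1/4}$ | $n^{-3/4}$ |

The result for Algorithm 1 is a case of a theorem on $m$ constraints linearized at a common point. For $m$ unrelaxed half-space projections per iteration, the gain is exactly $n^{-1/(2m+2)}$. Throughout, "exactly" and "sharp" refer to the worst case: each lower bound holds for one fixed infinite-dimensional problem, with a starting point in the unit ball that depends on $n$.

The closest earlier work is due to Zamani and Glineur. The order $n^{-1/4}$ first appears in their study [17] of the last iterate of Polyak's method for a single function, and we do not claim that case as new. Our upper bounds use their idea [16] of comparing the iterates with a moving average of earlier iterates. Attia et al. [1] used the same idea to obtain stepsize-dependent exponents for stochastic gradient descent. Our examples have the triangular structure of those in [9, 16, 17]. Best-iterate rates of Polyak's method under Hölderian growth are given in [10].

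The new points here concern the interaction of several constraints. They are a merit function that captures this interaction without loss (Lemma 2.4), an identity that couples two moving averages (3.4), and the matching examples. To our knowledge, the resulting exponents have not been obtained before.

Section 2 contains the one-step estimates. The upper bounds are proved in Section 3 and their optimality in Section 4.

## 2 Preliminaries

**Definition 2.1.** A subgradient is *normalized* if its norm is $0$ or $1$. A convex function $f:H\to\mathbb R$ is *normalized* if it has a normalized subgradient at every point.

A normalized function is $1$-Lipschitz. Examples are $\mathrm d_\Omega$, $\|\cdot-b\|-\varepsilon$, the function $(\|\cdot\|_1-t)/\sqrt d$ on $\mathbb R^d$, and finite maxima of normalized functions. Multiplying $c$ or $q$ by a positive constant does not change the algorithms, so normalization is only needed up to such a factor.

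We work with a multiple-sets version of (1.1); cf. [6]. For $i=1,\dots,m$, let $A_i:H\to G_i$ be a nonzero bounded linear operator between Hilbert spaces and let $q_i:G_i\to\mathbb R$ be convex. The problem is to find a point of
$$S:=\{x\in H: q_i(A_ix)\le0,\ i=1,\dots,m\}, \tag{2.1}$$
which is assumed to be nonempty. Put
$$f_i(x):=\frac{[q_i(A_ix)]_+}{\|A_i\|},\qquad v(x):=\sum_{i=1}^m f_i(x).$$

**Algorithm 3.** Given $x_n$, choose $\eta_{i,n}\in\partial q_i(A_ix_n)$ and put $Q_{i,n}:=L(q_i,A_ix_n,\eta_{i,n})$. Starting from $x_n^0:=x_n$, compute
$$x_n^i:=x_n^{i-1}-\beta_iA_i^*(\mathbb I-P_{Q_{i,n}})A_ix_n^{i-1},\qquad i=1,\dots,m,$$
and set $x_{n+1}:=x_n^m$.

Algorithm 1 is the case $m=2$ with $(A_1,q_1,\beta_1)=(A,q,\beta)$ and $(A_2,q_2,\beta_2)=(\mathbb I,c,1)$. Unless stated otherwise, we assume the following for all three algorithms.

**(N)** The constraint functions and the chosen subgradients are normalized, and the constant stepsizes satisfy $\rho_i:=\beta_i\|A_i\|^2\in(0,2)$.

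Each $f_i$ is then convex and $1$-Lipschitz. Define
$$\nu_i:=\frac{\rho_i}{2-\rho_i},\qquad \nu:=\sum_{i=1}^m\nu_i,\qquad \kappa:=\frac1{1+\nu},\qquad Y_i:=\frac{1+\nu_i}2+\sum_{j<i}\nu_j . \tag{2.2}$$
The number $1-\kappa$ is the known averagedness constant for a composition of $\rho_i/2$-averaged operators [8]. We shall use the identities
$$\frac{\nu_i}{\rho_i}=\frac{1+\nu_i}{2},\qquad \frac1\kappa-Y_j=\frac{1+\nu_j}2+\sum_{i>j}\nu_i,\qquad \sum_{i=1}^m\nu_iY_i=\frac{\nu}{2\kappa}. \tag{2.3}$$
Our merit function is
$$F(x):=\Big(\sum_{i=1}^m\frac{\nu_i}{Y_i}f_i(x)^2\Big)^{1/2}.$$
It is convex, vanishes on $S$, and is Lipschitz with constant $\ell:=(\sum_i\nu_i/Y_i)^{1/2}$. Moreover, $v\le(\sum_iY_i/\nu_i)^{1/2}F$.

The next proposition follows from [12, p. 46, Lemma 6].

**Proposition 2.2.** *Let $\alpha,p>0$, and let $t_n\ge0$ satisfy $t_{n+1}\le t_n(1-\alpha t_n^p)$ for all $n\ge0$. Then $t_n\le(p\alpha n)^{-1/p}$ for all $n\ge1$.*

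**Lemma 2.3.** *In Algorithm 3, fix $n$ and put $w_i:=\beta_i\|A_i\|\,\mathrm d_{Q_{i,n}}(A_ix_n^{i-1})$. Then, for each $i$:*

(i) *$\|x_n^i-x_n^{i-1}\|\le w_i$;*

(ii) *$\|x_n^i-z\|^2\le\|x_n^{i-1}-z\|^2-w_i^2/\nu_i+2w_if_i(z)$ for every $z\in H$;*

(iii) *$f_i(x_n)\le w_i/\rho_i+\sum_{j<i}w_j$.*

*Proof.* Assertion (i) is immediate. Let $l(y):=q_i(A_ix_n)+\langle\eta_{i,n},y-A_ix_n\rangle$. Then $l\le q_i$, with equality at $A_ix_n$. We have $\mathrm d_{Q_{i,n}}=[l]_+$. This is clear if $\|\eta_{i,n}\|=1$. If $\eta_{i,n}=0$, then $l\equiv\min q_i\le0$ and both sides vanish.

Put $\delta:=\mathrm d_{Q_{i,n}}(A_ix_n^{i-1})$. If $\delta=0$, then (ii) is trivial. Otherwise $x_n^i=x_n^{i-1}-\beta_i\delta A_i^*\eta_{i,n}$, and
$$\langle\eta_{i,n},A_ix_n^{i-1}-A_iz\rangle=\delta-l(A_iz)\ge\delta-\|A_i\|f_i(z).$$
Expanding the square gives
$$\|x_n^i-z\|^2\le\|x_n^{i-1}-z\|^2-2\beta_i\delta^2+2w_if_i(z)+w_i^2 .$$
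Since $\beta_i\delta^2=w_i^2/\rho_i$ and $2/\rho_i-1=1/\nu_i$, this is (ii). Finally,
$$f_i(x_n)=\frac{\mathrm d_{Q_{i,n}}(A_ix_n)}{\|A_i\|}\le\frac{\delta}{\|A_i\|}+\|x_n^{i-1}-x_n\|,$$
and (iii) follows from (i). □

The following inequality is the basis of our analysis. The point $z$ in it need not be feasible.

**Lemma 2.4.** *For Algorithm 3, every $n\ge0$ and every $z\in H$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\kappa F(x_n)^2+\kappa^{-1}F(z)^2. \tag{2.4}$$

*Proof.* Put $t_i:=w_i/\nu_i$. By Lemma 2.3(iii) and (2.3),
$$f_i(x_n)\le\frac{1+\nu_i}2\,t_i+\sum_{j<i}\nu_jt_j .$$
The coefficients on the right add up to $Y_i$. The Cauchy–Schwarz inequality and (2.3) therefore give
$$F(x_n)^2\le\sum_i\nu_i\Big(\frac{1+\nu_i}2t_i^2+\sum_{j<i}\nu_jt_j^2\Big)=\sum_j\Big(\frac1\kappa-Y_j\Big)\frac{w_j^2}{\nu_j}.$$
With $h:=(\sum_jY_jw_j^2/\nu_j)^{1/2}$, this says that
$$\sum_j\frac{w_j^2}{\nu_j}\ge\kappa\big(F(x_n)^2+h^2\big).$$
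Also $\sum_jw_jf_j(z)\le hF(z)$. Summing Lemma 2.3(ii) over $i$, we obtain
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\kappa F(x_n)^2-\kappa h^2+2hF(z).$$
The last two terms add up to at most $\kappa^{-1}F(z)^2$. □

**Lemma 2.5.** *Let $\kappa\in(0,1]$ and $k\ge1$. Put $a:=\kappa/(2k+2)$ and $b:=1-a$, and let $r\in[b,1]$. If $s,t\ge0$ and $0\le\varphi\le bs+at$, then*
$$r\Big(\frac{\varphi^2}{\kappa}-\kappa t^2\Big)+\frac{2k}{\kappa}\varphi^2\le b^2\,\frac{2k+2}{\kappa}\,s^2 .$$

*Proof.* The left-hand side is at most $\frac{2k+1}{\kappa}(bs+at)^2-b\kappa t^2$. By the Cauchy–Schwarz inequality,
$$(bs+at)^2\le\Big(\frac{\kappa}{2k+2}+\frac{a^2}{b\kappa}\Big)\Big(b^2\frac{2k+2}{\kappa}s^2+b\kappa t^2\Big).$$
The first factor equals $\frac{\kappa}{2k+2}+\frac{\kappa}{(2k+2)(2k+2-\kappa)}$, which is at most $\frac\kappa{2k+1}$. □

## 3 Convergence rate of the total violation

We recall the error bound property of [18], written in terms of $v$. Passing from the maximum of the violations to $v$ changes only the constant.

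**Definition 3.1.** Problem (2.1) has the *bounded error bound property with exponent* $\tau$ if, for each bounded set $W$ that meets $S$, there is $\gamma_W>0$ such that $\mathrm d_S(x)\le\gamma_Wv(x)^\tau$ for all $x\in W$.

Our main upper bound is the following.

**Theorem 3.2.** *Assume* (N), *and let $\{x_n\}$ be generated by Algorithm 3.*

(i) *There is a constant $K$, depending only on $\rho_1,\dots,\rho_m$, such that*
$$v(x_{p+N})\le K\,(1+N/2)^{-\kappa/2}\,\mathrm d_S(x_p)\quad\text{for all }p,N\ge0. \tag{3.1}$$

(ii) *Suppose also that the bounded error bound property holds with exponent $\tau\in(0,1)$. Then for each bounded set $D$ there is $K_D$ such that, whenever $x_0\in D$,*
$$v(x_n)\le K_D\,n^{-\frac{\tau}{2(1-\tau)}-\frac\kappa2}\quad\text{for all }n\ge2. \tag{3.2}$$

*For Algorithm 1, these estimates hold with $\kappa=\dfrac{2-\rho}{4-\rho}$, where $\rho=\beta\|A\|^2$.*

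*Proof.* (i) We may take $p=0$. For $0\le n\le N$, put
$$a_n:=\frac{\kappa}{2(N-n+1)},\qquad b_n:=1-a_n .$$
Define $z_0:=P_Sx_0$ and $z_{n+1}:=b_nz_n+a_nx_n$, and set
$$E_n:=\|x_n-z_n\|^2+\frac{2(N-n+1)}{\kappa}F(z_n)^2 .$$

Let $n<N$. We have $x_n-z_{n+1}=b_n(x_n-z_n)$, and convexity gives $F(z_{n+1})\le b_nF(z_n)+a_nF(x_n)$. Apply (2.4) with $z=z_{n+1}$, and then Lemma 2.5 with $k=N-n$ and $r=1$. The result is $E_{n+1}\le b_n^2E_n$. Now $E_0=\mathrm d_S(x_0)^2$ and
$$\prod_{n=0}^{N-1}b_n^2\le\exp\Big(-\kappa\sum_{k=1}^N\frac1{k+1}\Big)\le(1+N/2)^{-\kappa}. \tag{3.3}$$
Furthermore,
$$F(x_N)\le F(z_N)+\ell\|x_N-z_N\|\le(\kappa/2+\ell^2)^{1/2}E_N^{1/2}.$$
This proves (3.1) with $K^2=(\kappa/2+\ell^2)\sum_iY_i/\nu_i$.

(ii) By (2.4), the distance from $x_n$ to any point of $S$ is nonincreasing. Hence all sequences that start in $D$ stay in one bounded set $W$ that meets $S$. Taking $z=P_Sx_n$ in (2.4) and using the error bound on $W$, we find $\alpha>0$, independent of $x_0\in D$, such that
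$$\mathrm d_S(x_{n+1})^2\le\mathrm d_S(x_n)^2-\alpha\,\mathrm d_S(x_n)^{2/\tau}.$$
As in [18], Proposition 2.2 gives $\mathrm d_S(x_n)=O(n^{-\tau/(2(1-\tau))})$, uniformly for $x_0\in D$. Now apply (3.1) with $p=\lfloor n/2\rfloor$ and $N=n-p$.

For Algorithm 1 we have $(\rho_1,\rho_2)=(\rho,1)$. Thus $\nu=2/(2-\rho)$ and $\kappa=(2-\rho)/(4-\rho)$. □

We turn to Algorithm 2. Here $q$ is linearized along $\{x_n\}$ and $c$ along $\{u_n\}$, so we average the two sequences separately.

**Theorem 3.3.** *Assume* (N), *and let $\{x_n\}$ be generated by Algorithm 2. Then both assertions of Theorem 3.2 hold with $\kappa$ replaced by*
$$\kappa':=1-\tfrac12\max\{\rho,1\}.$$

*Proof.* Put $f_1:=[q(A\,\cdot)]_+/\|A\|$ and $f_2:=[c]_+$, and let $F_1:=\sqrt\rho\,f_1$ and $F_2:=f_2$. Each half of an iteration of Algorithm 2 is an iteration of Algorithm 3 with $m=1$. For $m=1$ we have $\kappa=1-\rho_1/2$ and $F=\sqrt{\rho_1}f_1$. Inequality (2.4) remains true when $\kappa$ is decreased. Hence, for all $z,y\in H_1$,
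$$\|u_n-z\|^2\le\|x_n-z\|^2-\kappa'F_1(x_n)^2+F_1(z)^2/\kappa', \tag{a}$$
$$\|x_{n+1}-y\|^2\le\|u_n-y\|^2-\kappa'F_2(u_n)^2+F_2(y)^2/\kappa'. \tag{b}$$

To prove (3.1), take $p=0$ and define $a_n,b_n$ as before, with $\kappa'$ in place of $\kappa$. Put $\lambda_n:=b_n/a_n$. This sequence is decreasing, and $\lambda_N\ge1$. Let $z_0=y_0:=P_Sx_0$ and
$$z_{n+1}:=b_nz_n+a_nx_n,\qquad y_{n+1}:=b_ny_n+a_nu_n .$$
We claim that
$$\begin{aligned}\|u_n-y_{n+1}\|^2+\lambda_n\|z_{n+1}-y_{n+1}\|^2={}&b_n^2\big(\|x_n-y_n\|^2+\lambda_n\|z_n-y_n\|^2\big)\\&+b_n\big(\|u_n-z_{n+1}\|^2-\|x_n-z_{n+1}\|^2\big).\end{aligned} \tag{3.4}$$
To see this, drop the index $n$ from $a_n,b_n,\lambda_n$, and put $e:=x_n-y_n$, $g:=z_n-y_n$ and $s:=x_n-u_n$. Then
$$u_n-y_{n+1}=b(e-s),\qquad z_{n+1}-y_{n+1}=bg+as,\qquad x_n-z_{n+1}=b(e-g).$$
Since $\lambda a=b$ and $a+b=1$, both sides of (3.4) equal
$$b^2\big(\|e\|^2+\lambda\|g\|^2\big)-2b^2\langle e-g,s\rangle+b\|s\|^2 .$$

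Now set
$$E_n:=\|x_n-y_n\|^2+\lambda_n\|z_n-y_n\|^2+\frac{2(N-n+1)}{\kappa'}\big(F_1(z_n)^2+F_2(y_n)^2\big).$$
Let $k:=N-n\ge1$. Use, in this order, (b) with $y=y_{n+1}$, the inequality $\lambda_{n+1}\le\lambda_n$, the identity (3.4), and (a) with $z=z_{n+1}$. We obtain
$$\begin{aligned}E_{n+1}\le{}&b_n^2\big(\|x_n-y_n\|^2+\lambda_n\|z_n-y_n\|^2\big)\\&+b_n\Big(\frac{F_1(z_{n+1})^2}{\kappa'}-\kappa'F_1(x_n)^2\Big)+\frac{2k}{\kappa'}F_1(z_{n+1})^2\\&+\Big(\frac{F_2(y_{n+1})^2}{\kappa'}-\kappa'F_2(u_n)^2\Big)+\frac{2k}{\kappa'}F_2(y_{n+1})^2 .\end{aligned}$$
By convexity of $F_1$ and $F_2$, Lemma 2.5 applies to the second line with $r=b_n$ and to the third with $r=1$. Hence $E_{n+1}\le b_n^2E_n$, and (3.3) gives $E_N\le(1+N/2)^{-\kappa'}\mathrm d_S(x_0)^2$. Since $f_1$ and $f_2$ are $1$-Lipschitz,
$$v(x_N)\le f_1(z_N)+f_2(y_N)+2\|x_N-y_N\|+\|z_N-y_N\|\le(4+\rho^{-1/2})E_N^{1/2}.$$
This proves (3.1) with $\kappa'$.

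For (3.2), note that $\|x_n-u_n\|\le\rho f_1(x_n)$, so that $v(x_n)\le(1+\rho)f_1(x_n)+f_2(u_n)$. Adding (a) and (b) with $y=z\in S$ gives
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\alpha'v(x_n)^2,$$
where $\alpha'>0$ depends only on $\rho$. The rest of the proof is that of Theorem 3.2(ii). □

We close the section with some comments on the hypotheses.

**Remark 3.4.** (a) Suppose only that the $q_i$ are $1$-Lipschitz and that each chosen subgradient is zero or has norm at least $1/\Lambda$, where $\Lambda\ge1$. Then Lemma 2.3 holds with $\Lambda f_i(z)$ in place of $f_i(z)$ in (ii). Consequently (2.4) holds with $\sqrt\Lambda F$ and $\kappa/\Lambda$ in place of $F$ and $\kappa$. Theorem 3.2 therefore remains true with $\kappa/\Lambda$ in place of $\kappa$, and with constants that also depend on $\Lambda$. We do not claim that this is sharp for $\Lambda>1$.

(b) Without a lower bound on the nonzero subgradients, no estimate like (3.1) is possible. Let $A=\mathbb I$, and write the points of $\mathbb R^{n+1}$ as $x=(s,t,r_1,\dots,r_{n-1})$. For small $\varepsilon>0$, take
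$$c(x):=\max\{\varepsilon s+r_1,\ \dots,\ \varepsilon s+r_{n-1},\ \varepsilon(s+t)\},\qquad q(x):=-t,$$
and $x_0:=(1,0,\dots,0)$. Algorithm 1 may select the $n$ pieces of $c$ in the order listed. Then $q(x_n)=\frac12(1+\varepsilon^2)^{1-n}$, which tends to $\frac12$ as $\varepsilon\to0$, although $\mathrm d_S(x_0)\le1$.

(c) Summing (2.4) with $z\in S$ shows that $\min_{j<n}v(x_j)=O(n^{-1/2})$. The smaller exponents above describe the current iterate, whose violation can rise far above an earlier value.

## 4 Sharpness of the estimates

We now construct problems on which the violation increases steadily for $n$ iterations. The constraint functions are differentiable at the points where they are linearized, so the lower bounds do not depend on how subgradients are selected.

**Theorem 4.1.** *Let $\rho_1,\dots,\rho_m\in(0,2)$, and let $\kappa$ be given by* (2.2).

(i) *There are a problem* (2.1) *in $\ell^2$, with $A_i=\mathbb I$, normalized $q_i$ and $0\in S$, and a constant $c_0>0$ with the following property. For each $n\ge1$ there is $x_0$ with $\|x_0\|\le1$ such that Algorithm 3 with $\beta_i=\rho_i$ gives*
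$$v(x_n)\ge c_0\,n^{-\kappa/2}.$$

(ii) *For each $\tau\in(0,1)$, the same holds for a problem in $\mathbb R\times\ell^2$ that has the bounded error bound property with exponent $\tau$, with the lower bound*
$$v(x_n)\ge c_0\,n^{-\frac{\tau}{2(1-\tau)}-\frac\kappa2}.$$

*Proof.* All implied constants depend only on $\rho_1,\dots,\rho_m$ and $\tau$.

*Step 1: the constraints.* Let $\{e_k\}_{k\ge1}$ be the standard basis of $\ell^2$. Put
$$\mu_k:=\frac\kappa k,\qquad \pi_k:=1-\frac1{k^2},\qquad p_k:=\sum_{l>k}\mu_le_l .$$
Then $\kappa^2/(k+1)\le\|p_k\|^2\le\kappa^2/k$. By (2.3) we have $Y_i<1/\kappa$, so $Y_i\|p_k\|<1$. We may therefore define unit vectors
$$g_{i,k}:=\pi_kY_ip_k-\alpha_{i,k}e_k,\qquad \alpha_{i,k}:=\big(1-\pi_k^2Y_i^2\|p_k\|^2\big)^{1/2}.$$
Let
$$\phi_i(x):=\sup_{k\ge1}\langle g_{i,k},x\rangle .$$
As $k\to\infty$, $g_{i,k}$ tends weakly to $0$. Hence $\phi_i\ge0$, and the supremum is attained wherever it is positive. Where it is zero, $0$ is a subgradient. Thus $\phi_i$ is normalized, and $\phi_i(0)=0$. For (i) we take $q_i:=\phi_i$.

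*Step 2: the coefficients of an iteration.* Define, recursively in $i$,
$$\omega_{i,k}:=\rho_i\Big[\pi_kY_i-\sum_{j<i}\omega_{j,k}\langle g_{i,k},g_{j,k}\rangle\Big]_+ .$$
We have $\alpha_{i,k}=1+O(1/k)$ and $\langle g_{i,k},g_{j,k}\rangle=1+O(1/k)$. Also $\rho_i(Y_i-\sum_{j<i}\nu_j)=\nu_i>0$. Induction on $i$ gives $\omega_{i,k}=\nu_i+O(1/k)$. By (2.3),
$$T_k:=\pi_k\sum_i\omega_{i,k}Y_i=\frac{\nu}{2\kappa}+O(1/k),\qquad V_k:=\sum_i\omega_{i,k}\alpha_{i,k}=\nu+O(1/k).$$
Put $\theta:=\nu\kappa/2=(1-\kappa)/2$. Then
$$r_k:=1-T_k\|p_k\|^2+\mu_kV_k=1+\frac\theta k+O(k^{-2}). \tag{4.1}$$

Since $0<\theta<1/2$, we can fix $M$ with
$$\frac{\nu}{2\kappa(1-\theta)}<M<\frac\nu\kappa .$$
As $k\to\infty$, we have $Mk-M(k-1)r_k\to M(1-\theta)$ and $M(k-1)r_k\mu_k\to M\kappa$. Hence there is $k_0\ge2$ such that, for all $k>k_0$,
$$r_k\ge1,\qquad Mk\mu_{k+1}^2>k^{-2},\qquad Mk-T_k\ge M(k-1)r_k,\qquad V_k\ge M(k-1)r_k\mu_k. \tag{4.2}$$

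*Step 3: an invariant family of points.* Call $x\in\ell^2$ *$k$-admissible with level $s$* if its first $k$ coordinates vanish, $s=\langle p_k,x\rangle>0$, and $x\ge Mks\,p_k$ coordinatewise. Let $k>k_0$. We claim that one iteration takes such a point to a $(k-1)$-admissible point with level $r_ks$.

We first identify the subgradients. For $l\le k$ we have $\langle g_{i,l},x\rangle=\pi_lY_is$, which is strictly increasing in $l$. For $l>k$, the coordinates of $x$ are nonnegative, so
$$\langle g_{i,l},x\rangle\le Y_i\langle p_{k+1},x\rangle\le Y_is\,(1-Mk\mu_{k+1}^2).$$
By (4.2), the right-hand side is less than $\pi_kY_is$. Thus the index $k$ attains the supremum in $\phi_i(x)$ and exceeds all other indices by a positive margin. It follows that $\phi_i=\langle g_{i,k},\cdot\rangle$ near $x$.

The $i$-th half-space of the algorithm is therefore $\{y:\langle g_{i,k},y\rangle\le0\}$. By the definition of $\omega_{i,k}$, the $i$-th substep subtracts $s\,\omega_{i,k}g_{i,k}$. The next iterate is
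$$x^+=x-sT_kp_k+sV_ke_k .$$
Its first $k-1$ coordinates vanish. Since $p_{k-1}=p_k+\mu_ke_k$, we have $\langle p_{k-1},x^+\rangle=r_ks$. Finally, (4.2) gives
$$x^+\ge s(Mk-T_k)p_k+sV_ke_k\ge M(k-1)r_ks\,p_{k-1}.$$
This proves the claim.

*Step 4: proof of* (i). Given $n$, put $N:=n+k_0$, and let $x_0:=d\,p_N/\|p_N\|$ with $d\in(0,1]$. Since
$$\|p_N\|^{-2}\ge N/\kappa^2\ge N\nu/\kappa\ge MN,$$
the point $x_0$ is $N$-admissible, with level $s_0=d\|p_N\|$. By Step 3, for $0\le j\le n$ the iterate $x_j$ is $(N-j)$-admissible with a level $s_j\ge s_0$. By (4.1),
$$s_n=s_0\prod_{k=k_0+1}^Nr_k\ge c_1\,d\,N^{\theta-1/2}=c_1\,d\,N^{-\kappa/2}$$
for some constant $c_1>0$. Since $n\le N\le(1+k_0)n$, there is a constant $c_2>0$ such that
$$v(x_n)\ge\langle g_{1,k_0},x_n\rangle=\pi_{k_0}Y_1s_n\ge c_2\,d\,n^{-\kappa/2}. \tag{4.3}$$
Taking $d=1$ proves (i).

*Step 5: proof of* (ii). In $\mathbb R\times\ell^2$, consider the closed convex sets
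$$\Omega_\pm:=\{(\sigma,x):\pm\sigma\ge\|x\|^{1/\tau}\},$$
and let $\psi:=\max\{\mathrm d_{\Omega_+},\mathrm d_{\Omega_-}\}$. Take
$$q_1(\sigma,x):=\max\{\phi_1(x),\psi(\sigma,x)\},\qquad q_i(\sigma,x):=\phi_i(x)\quad(i\ge2).$$
These functions are normalized, and $S=\{0\}$.

To verify the error bound, let $\delta:=\psi(\sigma,x)$. Choose $(\sigma_\pm,x_\pm)\in\Omega_\pm$ within distance $\delta$ of $(\sigma,x)$. Since $\sigma_-\le0\le\sigma_+$, we have $|\sigma|\le\delta$. Hence $\|x_+\|^{1/\tau}\le\sigma_+\le2\delta$, and so
$$\mathrm d_S(\sigma,x)\le2\delta+(2\delta)^\tau .$$
Now $\delta\le v(\sigma,x)$, and $\delta$ is bounded on bounded sets. The bounded error bound property with exponent $\tau$ follows.

Start from $(0,x_0)$, where $x_0$ is as in Step 4 with
$$d:=\big(\tfrac12Y_1\|p_N\|\big)^{\tau/(1-\tau)}\le1 .$$
We show by induction that the first $n$ iterates are the points $(0,x_j)$ of Step 4. Suppose that this holds up to an index $j<n$. Then $\|x_j\|\le d$, by (2.4) with $z=0$, and so
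$$\psi(0,x_j)\le\|x_j\|^{1/\tau}\le d^{1/\tau}=\tfrac12Y_1s_0<\pi_{N-j}Y_1s_j=\phi_1(x_j).$$
Thus $\psi$ is inactive near $(0,x_j)$, and the next iterate is $(0,x_{j+1})$. Consequently (4.3) still holds. Since $d$ is of order $n^{-\tau/(2(1-\tau))}$, assertion (ii) follows. □

**Corollary 4.2.** *Let $\rho\in(0,2)$. Under* (N), *the exponents in Theorem 3.2 for Algorithm 1 and in Theorem 3.3 for Algorithm 2 cannot be increased. This holds both without an error bound and for each $\tau\in(0,1)$, already when $A=\mathbb I$.*

*Proof.* For Algorithm 1, apply Theorem 4.1 with $m=2$ and $(\rho_1,\rho_2)=(\rho,1)$, and take $q:=q_1$ and $c:=q_2$.

For Algorithm 2, apply it with $m=1$ and $\rho_1=\max\{\rho,1\}$, so that $\kappa=\kappa'$. If $\rho\ge1$, take $q:=q_1$ and $c:=0$. If $\rho<1$, take $q:=0$ and $c:=q_1$. In both cases Algorithm 2 coincides with Algorithm 3 for the single function $q_1$. □

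## 5 Conclusion

For constant stepsizes and normalized subgradients, we have determined the worst-case order of the total violation of the relaxed CQ algorithm, with and without a Hölderian type error bound. The violation gains the factor $n^{-(2-\rho)/(8-2\rho)}$ over the known estimate for the distance. Linearizing $c$ at $u_n$ instead of $x_n$ improves this factor to $n^{-(2-\max\{\rho,1\})/4}$.

Three questions remain open.

1. Our examples are infinite-dimensional, and their starting points depend on $n$. We have not determined the rate along a single orbit, or in a fixed dimension, where last iterates of subgradient methods can behave better [3].
2. The upper bounds apply to $c=\mathrm d_C$ and $q=\mathrm d_Q$, but we do not know whether they are attained in that case.
3. We do not know the exponent for three or more constraints when each is linearized at the most recent intermediate point.
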